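\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ep}{\epsilon}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\ts}{\rightsquigarrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Tikhonov theorem with random coefficients]{A Tikhonov Theorem for Stochastic Riccati Equations with Random Coefficients in Hilbert Spaces}
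\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear-quadratic control of a slow-fast stochastic evolution system with state- and control-dependent noise. Apart from two fixed semigroup generators, the coefficients are bounded predictable processes with no further regularity. For a uniformly positive running weight and a non-negative terminal weight on the slow state, we prove that the rescaled Riccati operators stay bounded if and only if the fast subsystem is stabilisable uniformly in the scale parameter. In that case they converge strongly, in $L^2(dt\times d\PP)$, to the unique bounded non-negative solution of a backward stochastic Riccati equation coupled to a random algebraic one, both understood variationally. We also identify the reduced control problem, which is driven by infinitely many Brownian motions. Under the same stabilisability condition, optimal states and controls converge to its optimum in a two-scale sense, for all costs that have Lipschitz gradients and are uniformly convex along trajectories. A scalar example shows that a finite-dimensional linear-quadratic problem with constant coefficients may need both infinitely many controls and infinitely many noises to reproduce the limit.
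\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the optimal control, up to a finite time $T$, of a slow process $X$ and a fast process $Y$. They take values in Hilbert spaces and solve
\begin{equation}\label{states}
\begin{cases}
dX=[\cA_1X+A_{11}X+A_{12}Y+B_1u]\,dt+[C_{11}X+C_{12}Y+D_1u]\,dW,\\
dY=\frac1\ep[\cA_2Y+A_{21}X+A_{22}Y+B_2u]\,dt+\frac1{\sqrt\ep}[C_{21}X+C_{22}Y+D_2u]\,dW.
\end{cases}
\end{equation}
The operators $\cA_1,\cA_2$ generate $C_0$-semigroups. The other coefficients, and the weights of the quadratic cost, are bounded and may depend in any measurable way on time and on the past of $W$. We ask what becomes of the value, the Riccati equation and the optimal trajectories as $\ep\to0$.

For deterministic systems, Tikhonov's theorem splits the Riccati equation into a slow and a fast part, and the slow part belongs to a linear-quadratic problem of lower order \cite{KKO}. Multiplicative noise couples the two parts. Dragan, Mukaidani and Shi \cite{DMS} treated the infinite horizon. The closest work to ours is that of Goldys, Tessitore, Yang and Zhou \cite{GTYZ}, who consider \eqref{states} with constant matrices and a mean-square stable fast equation. They solve a coupled differential-algebraic Riccati system and derive convergence of the value from Tikhonov's theorem for ordinary differential equations.

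Nonlinear Markovian problems have been studied by viscosity and averaging methods \cite{AB,BG}. Bardi and Kouhkouh \cite{BK} allow costs of quadratic growth when the fast variable is uncontrolled and non-degenerate. In infinite dimensions there are the viscosity approach of \'Swi\k{e}ch \cite{Sw} and the approach through backward equations of Guatteri, Tessitore and Bandini \cite{GT1,GT2,BGT}. These are also Markovian, and they do not cover quadratic costs with unbounded controls in the noise. Other slow-fast forward-backward systems appear in \cite{KNH,SWY}.

To our knowledge, two questions have remained open. The first is whether there is a Tikhonov theorem for random coefficients. The Riccati equation is then a backward stochastic equation \cite{Bi,Tang}, with a generator that is quadratic in an unbounded martingale integrand. The root of its fast part is as rough as the coefficients, so it cannot be differentiated as in the classical proof. In infinite dimensions even the meaning of the equation is delicate \cite{GT0}. The second question arises already for constant matrices: which control problem does the coupled limit system solve, and where do the optimal trajectories go?

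We answer both, without assuming compactness, analyticity or non-degeneracy of the noise.
\begin{enumerate}
\item For a uniformly positive running weight and a non-negative terminal weight on $X$, the rescaled Riccati operators are bounded exactly when the fast subsystem is uniformly stabilisable. Boundedness alone then forces convergence to the unique solution of a reduced system (Theorem \ref{thm:tikhonov}).
\item The reduced control problem has the same slow state as \eqref{states}. Its noise is a sequence of independent copies of $W$, and its control at each instant is a functional of a further Brownian path. Under uniform stabilisability the optimal states and controls converge to its optimum. Here the cost may be indefinite or non-quadratic, provided it has Lipschitz gradients and is uniformly convex along trajectories (Theorem \ref{thm:controls}).
\item This enlargement is unavoidable. For a scalar system of the class in \cite{GTYZ}, with a variable terminal weight, no constant-coefficient linear-quadratic problem with a finite-dimensional state reproduces the limiting values unless it has infinitely many controls and infinitely many noises (Theorem \ref{thm:example}).
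\end{enumerate}
We prove no rate of convergence, and we make no claim about the martingale integrand of the backward Riccati equation.

Our method is a two-scale convergence for adapted processes, in which the fast variable is the magnified recent past of $W$. The notion comes from homogenisation \cite{Ng,Al,BMW} and from the theory of varying Hilbert spaces \cite{KS}. Passing to the limit in uniformly bounded inverses is a standard device of numerical analysis \cite{HRS}. Additional noises are known to appear when diffusion coefficients are relaxed \cite{EM,Ko}, and the stability of martingale representations is studied in \cite{JMP}. The observation that drives the present proof is that, on the right limit space, the It\^o representation is unitary both before and after the limit. Its adjoint therefore converges as well, and this takes care of the backward part of the problem.

Section \ref{sec:form} sets up the problem, and Section \ref{sec:riccati} introduces the Riccati operators and the reduced system. Section \ref{sec:twoscale} constructs the reduced control problem and the two-scale calculus. Sections \ref{sec:conv} and \ref{sec:tikhonov} prove the Tikhonov theorem. Section \ref{sec:controls} treats optimal controls and the example.

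\section{Mathematical formulation}\label{sec:form}

\subsection{Notation}
Hilbert spaces are real and separable. Let $W=(W_j)_{j\le d}$, $1\le d\le\infty$, be independent Brownian motions. Let $(\F_t)$ be their augmented filtration, $\F=\F_T$ and $\E_t=\E[\,\cdot\,|\F_t]$. For a Hilbert space $K$, we write $K^d$ for the Hilbert sum of $d$ copies of $K$. Operators on $K$ act on $K^d$ componentwise, and $\int f\,dW=\sum_j\int f_j\,dW_j$.

We write $\A(K)$ for the predictable processes in $L^2([0,T]\times\Omega;K)$, and $\A_t(K)$ for those that vanish on $[0,t]$. Both $L^2$ norms and operator norms are denoted by $\|\cdot\|$. A \emph{bounded coefficient} is a uniformly bounded operator-valued function $\Theta(t,\omega)$ such that $\Theta z$ is predictable for every $z$. Constants $C$ do not depend on $\ep$.

\subsection{Problem formulation}
The processes $X,Y,u$ take values in $H_1,H_2,U$. Put $H=H_1\times H_2$. For $z=(x,y,u)$ and $i=1,2$, write
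\[
a_iz=A_{i1}x+A_{i2}y+B_iu\in H_i,\qquad c_iz=C_{i1}x+C_{i2}y+D_iu\in H_i^d .
\]
Throughout, $a_i$ and $c_i$ are bounded coefficients and $\cA_i$ generates a $C_0$-semigroup on $H_i$. After moving a multiple of the identity from $\cA_2$ to $A_{22}$, we may assume that $e^{s\cA_2}$ decays exponentially.

For $Z=(X,Y,u)\in\A(H\times U)$ define
\begin{align*}
(\cT_1Z)(t)=\cT^tZ&=\int_0^te^{(t-s)\cA_1}\big(a_1Z\,ds+c_1Z\,dW\big),\\
(\cT_2^\ep Z)(t)&=\int_0^te^{(t-s)\cA_2/\ep}\big(\ep^{-1}a_2Z\,ds+\ep^{-1/2}c_2Z\,dW\big),\\
\cE^\ep Z&=(X-\cT_1Z,\ Y-\cT_2^\ep Z).
\end{align*}
By Young's inequality and the It\^o isometry, these operators are bounded uniformly in $\ep$ and $t$. A \emph{trajectory} from $\xi\in L^2(\F_t;H)$ at time $t$ is a process $Z\in\A_t(H\times U)$ such that
\[
\cE^\ep Z=1_{(t,T]}\big(e^{(\cdot-t)\cA_1}\xi_1,\ e^{(\cdot-t)\cA_2/\ep}\xi_2\big).
\]
Its slow state at time $s$ is $X(s)=e^{(s-t)\cA_1}\xi_1+\cT^sZ$. This is the mild form of \eqref{states}, and each control determines exactly one trajectory \cite{DZ}. We minimise
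\begin{equation}\label{cost}
J(Z)=\E\Big[\int_t^T\la QZ,Z\ra\,ds+\la GX(T),X(T)\ra\Big].
\end{equation}
By the \emph{fast subsystem} we mean the second equation of \eqref{states} with $X\equiv0$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $Q$ is a self-adjoint bounded coefficient on $H\times U$ with $Q\ge\delta I$ for some $\delta>0$. The random operator $G$ is strongly measurable, uniformly bounded, self-adjoint and non-negative.
\item The fast subsystem is \emph{uniformly stabilisable}. That is, there is $\kappa$ such that, for all small $\ep$, all $s\in[0,T]$ and all $\xi\in L^2(\F_s;H_2)$, it has a solution $(Y,u)$ with $Y(s)=\xi$ and
\[
\E\int_s^T(|Y|^2+|u|^2)\,dt\le\kappa\ep\,\E|\xi|^2 .
\]
\end{enumerate}
\end{assumption}

The next lemma gives two criteria for part (2). The first needs no regularity and includes the stability hypothesis of \cite{GTYZ}. The second is of the classical frozen type.

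\begin{lemma}\label{lem:criteria}
Let $F$ be a bounded coefficient acting from $H_2$ to $U$. Put $A^F=\cA_2+A_{22}+B_2F$ and $C^F=C_{22}+D_2F$. Each of the following implies Assumption \ref{ass}(2).
\begin{enumerate}
\item There is a constant bounded operator $S\ge0$ such that $2\la SA^Fy,y\ra+\la SC^Fy,C^Fy\ra\le-|y|^2$ for all $y$ in the domain of $\cA_2$.
\item The constant-coefficient equations $d\eta=A^F(t,\omega)\eta\,ds+C^F(t,\omega)\eta\,d\beta$, with $\beta$ a Brownian motion, are exponentially mean-square stable, uniformly in $(t,\omega)$. In addition, $\Theta=(A_{22},B_2,C_{22},D_2)$ satisfies $\E_s\|\Theta(r)-\Theta(s)\|\to0$ as $r-s\downarrow0$, uniformly in $(s,\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), take $u=FY$ and apply It\^o's formula to $\la SY_\lambda,Y_\lambda\ra$, where $Y_\lambda=\lambda(\lambda-\cA_2)^{-1}Y$. Letting $\lambda\to\infty$ gives $\E\int_s^T|Y|^2dt\le\ep\|S\|\E|\xi|^2$.

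In case (2), choose $N$ such that every frozen solution has $\E|\eta_N|^2\le|\eta_0|^2/8$. On $[s,s+N\ep]$ use $u=F(s)Y$, and compare $Y$ with the solution whose coefficients are frozen at time $s$. The latter has conditional fourth moments at most $C_N|\xi|^4$. By the Gronwall and Cauchy--Schwarz inequalities, the difference has second moment $o(1)\E|\xi|^2$, uniformly in $s$. For small $\ep$ the second moment of $Y$ is therefore halved over the window, at a cost of at most $C_N\ep\E|\xi|^2$. Repeat and sum the geometric series.
\end{proof}

\begin{remark}
Frozen stability alone is not enough. Take $d=1$, $H_2=\R^2$, no control or noise in the fast subsystem, and the drift matrix
\[
\begin{pmatrix}-1&b1_{\{W>0\}}\\ b1_{\{W<0\}}&-1\end{pmatrix},\qquad b>0,
\]
whose only eigenvalue is $-1$. From any point of $[-1,1]$, a Brownian motion has probability at least some $p>0$ of spending time $1/4$ or more on each side of $0$ during a unit interval and ending in $[-1,1]$. Starting from $Y(0)=(1,1)$, positivity gives $\E|Y(n\ep)|^2\ge(pe^{-2}(1+b/4)^2)^n$. For large $b$ the cost grows exponentially in $1/\ep$.
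\end{remark}

Stabilisability enters the convergence proofs only through the following estimate.

\begin{lemma}\label{lem:onto}
Suppose that Assumption \ref{ass}(2) holds. For small $\ep$, every $t$ and every $r\in\A_t(H)$, there is $Z\in\A_t(H\times U)$ with $\cE^\ep Z=r$ and $\|Z\|\le C\|r\|$, where $C$ does not depend on $t$.
\end{lemma}

\begin{proof}
Let $(Y,u)$ be the solution of least norm of the fast subsystem from $\xi$ at time $s$. It is linear in $\xi$, and its restriction to $[s',T]$ again has least norm. Hence $m(s')=\E\int_{s'}^T(|Y|^2+|u|^2)$ satisfies $m(s')\le\kappa\ep\E|Y(s')|^2\le-\kappa\ep\,m'(s')$ almost everywhere, and
\begin{equation}\label{decay}
m(s')\le\kappa\ep\,e^{-(s'-s)/(\kappa\ep)}\,\E|\xi|^2 .
\end{equation}

Now add the forcing $\ep^{-1}f\,dt+\ep^{-1/2}f'\,dW$ to the fast subsystem, started from zero. Divide time into intervals $I_j$ of length $\ep$, and put $b_j=\|1_{I_j}(f,f')\|$. For the part of the forcing supported in $I_j$, use $u=0$ until the end of $I_j$ and the least-norm control afterwards. Gronwall's inequality gives $\E|Y|^2\le C\ep^{-1}b_j^2$ on $I_j$. By \eqref{decay}, this response has norm at most $Ce^{-(k-j)/(2\kappa)}b_j$ on $I_k$ for $k\ge j$. Summing over $j$ and using Young's inequality, we obtain a uniformly bounded linear map $\Psi:(f,f')\mapsto(Y,u)$ that solves the forced equation. It is causal: the output on $[0,s]$ depends only on the input on $[0,s]$.

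It remains to find $Z=(r_1+X',r_2+Y',u)$ with
\[
(Y',u)=\Psi\big(a_2(r_1+X',r_2,0),\,c_2(r_1+X',r_2,0)\big),\qquad X'=\cT_1Z .
\]
This is an affine equation for $X'$. By causality its linear part $L$ satisfies $\E|(LX')(s)|^2\le C\int_0^s\E|X'|^2$. The Neumann series therefore converges, with a bound independent of $\ep$ and $t$.
\end{proof}

\section{Singular perturbation of the Riccati operators}\label{sec:riccati}

Let Assumption \ref{ass}(1) hold. The minimal cost from $\xi$ at time $t$ is a bounded quadratic form on $L^2(\F_t;H)$. Trajectories can be multiplied by indicators of sets in $\F_t$, so this form equals $\E\la P^\ep(t)\xi,\xi\ra$ for a non-negative $\F_t$-measurable random operator $P^\ep(t)$. We call it the \emph{Riccati operator}. When $H$, $U$ and $W$ are finite-dimensional, it is the first component of the unique solution of the backward stochastic Riccati equation \cite{Tang}. We partition it as in \cite{DMS,GTYZ} and rescale:
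\[
P^\ep=\begin{pmatrix}P^\ep_{11}&\ep P^\ep_{12}\\ \ep(P^\ep_{12})^*&\ep P^\ep_{22}\end{pmatrix},\qquad
\wt P^\ep=\begin{pmatrix}P^\ep_{11}&\sqrt\ep P^\ep_{12}\\ \sqrt\ep(P^\ep_{12})^*&P^\ep_{22}\end{pmatrix}.
\]
Thus $\wt P^\ep$ is the Riccati operator in the variables $(X,\sqrt\ep\,Y)$.

The limit is described by two auxiliary problems. In the \emph{frozen problem} we fix $(t,\omega)$, a bounded operator $p\ge0$ on $H_1$ and a $d$-dimensional Brownian motion $\beta$. We consider
\begin{equation}\label{frozen}
d\eta=(\cA_2\eta+a_2(t)\zeta)\,ds+c_2(t)\zeta\,d\beta,\qquad\eta_0=y,\qquad\zeta=(0,\eta,v),
\end{equation}
and define
\[
\la h(t,p)y,y\ra=\inf_v\E^\beta\int_0^\infty\big[\la Q(t)\zeta,\zeta\ra+\la p\,c_1(t)\zeta,c_1(t)\zeta\ra\big]ds\in[0,\infty].
\]
By weak compactness, this is the increasing limit of the finite-horizon values. Where it is finite, the unique optimal control is the weak limit of the finite-horizon ones. In particular, the value and the optimal control depend measurably on the parameters, and the value is lower semicontinuous in $y$.

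In the \emph{slow problem} we are given a bounded coefficient $\pi\ge0$ on $H_2$. For $\xi\in L^2(\F_t;H_1)$ we put
\[
\E\la\mathcal S(\pi)(t)\xi,\xi\ra=\inf_Z\Big\{J(Z)+\E\int_t^T\la\pi c_2Z,c_2Z\ra\,ds\Big\}.
\]
The infimum is over $Z\in\A_t(H\times U)$ that satisfy the first equation of \eqref{states}, with $X(t)=\xi$, and the constraint $\cA_2Y+a_2Z=0$.

A solution of the \emph{reduced system} is a pair of non-negative bounded coefficients such that
\begin{equation}\label{reduced}
\ov P_{11}(t)=\mathcal S(\ov P_{22})(t)\ \text{ for all }t,\qquad
\ov P_{22}(t)=h(t,\ov P_{11}(t))\ \text{ for a.e. }(t,\omega).
\end{equation}

\begin{remark}
Suppose that the spaces are finite-dimensional and $d=1$. Absorb $\cA_i$ in $A_{ii}$, and suppose that $A_{22}^{-1}$ is bounded. The slow problem is then a standard one. By \cite{Tang}, the first equation of \eqref{reduced} says that $\ov P_{11}(T)=G$ and, for some square-integrable $\Lambda$ and all $x$,
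\begin{multline*}
-d\la\ov P_{11}x,x\ra=\min_{z=(x,y,u):\,a_2z=0}\Big\{2\la\ov P_{11}x,a_1z\ra+2\la\Lambda x,c_1z\ra\\
+\sum_{i=1}^2\la\ov P_{ii}c_iz,c_iz\ra+\la Qz,z\ra\Big\}dt-\la\Lambda x,x\ra\,dW .
\end{multline*}
The second is the algebraic Riccati equation
\[
\min_{z=(0,y,u)}\Big\{2\la\ov P_{22}y,a_2z\ra+\sum_{i=1}^2\la\ov P_{ii}c_iz,c_iz\ra+\la Qz,z\ra\Big\}=0\quad\text{for each fixed }y .
\]
For constant data $\Lambda=0$, and we recover the differential-algebraic system of \cite{GTYZ}.
\end{remark}

Our stabilisability assumption is necessary for the first-order form of $P^\ep$ to be bounded.

\begin{lemma}\label{lem:necessary}
Suppose that Assumption \ref{ass}(1) holds, and that $\wt P^\ep(t)\le C_0I$ for all $t$ and all small $\ep$. Then Assumption \ref{ass}(2) holds.
\end{lemma}

\begin{proof}
The optimal trajectory from $(0,\xi)$ at time $s$ satisfies $\delta\|Z\|^2\le C_0\ep\E|\xi|^2$. Since $X=\cT_1Z$, we also have $\E|X(t)|^2\le C\ep\E|\xi|^2$. Put $N=16C_0/\delta$, and let $Y'$ solve the fast subsystem with the same initial state and control. By Gronwall's inequality, $\E|Y-Y'|^2\le C_N\ep\E|\xi|^2$ on $[s,s+N\ep]\cap[0,T]$. The squared norm of $(Y',u)$ on this window is thus at most $C\ep\E|\xi|^2$.

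If $s+N\ep\le T$, there is $s'\in[s+N\ep/2,s+N\ep]$ with $\E|Y(s')|^2\le\E|\xi|^2/8$. For small $\ep$ it follows that $\E|Y'(s')|^2\le\E|\xi|^2/2$. Restart from $Y'(s')$ and sum the geometric series.
\end{proof}

\section{The reduced control problem and two-scale convergence}\label{sec:twoscale}

\subsection{The reduced control problem}
Let $\Omega^\circ$ be the canonical space of a $d$-dimensional Brownian path $(w_s)_{s\le0}$ with $w_0=0$, and let $\E^\circ$ be its expectation. For $s\le0$ put $(\theta_sw)_r=w_{s+r}-w_s$. Stochastic integrals in $w$ refer to the filtration $\F^\circ_s=\sigma(\theta_sw)$. A function of $w$ has \emph{memory} $N$ if it depends only on $w|_{[-N,0]}$. Fix an orthonormal basis $\psi_0=1,\psi_1,\dots$ of $L^2(\Omega^\circ)$ made of bounded continuous functions of finite memory.

Let $\bW=(W^k)_{k\ge0}$ be independent copies of $W^0=W$, with canonical space $\ov\Omega$ and augmented filtration $(\ov\F_t)$. The coefficients are regarded as functions of $(t,W^0)$. Let $\ov\A(K)$ be the space of square-integrable $(\ov\F_t)$-predictable processes with values in $L^2(\Omega^\circ;K)$. For $f\in\ov\A(K^d)$ put
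\[
\int f\,d\bW=\sum_{k\ge0}\int\E^\circ[\psi_kf]\,dW^k .
\]
For $Z\in\ov\A(H\times U)$ define
\begin{align*}
(\ov\cT_1Z)(t)=\ov\cT^tZ&=\int_0^te^{(t-s)\cA_1}\big(a_1\E^\circ Z\,ds+c_1Z\,d\bW\big),\\
(\ov\cT_2Z)(t)&=\int_{-\infty}^0e^{-s\cA_2}\big(a_2(t)Z(t)\circ\theta_s\,ds+c_2(t)Z(t)\circ\theta_s\,dw_s\big),\\
\ov\cE Z&=(X-\ov\cT_1Z,\ Y-\ov\cT_2Z).
\end{align*}
A \emph{reduced trajectory} from $\xi\in L^2(\ov\F_t;H_1)$ at time $t$ is a process $Z\in\ov\A_t(H\times U)$ with
\[
\ov\cE Z=1_{(t,T]}\big(e^{(\cdot-t)\cA_1}\xi,\,0\big).
\]
Its slow state does not depend on $w$. At each slow time, $Y$ is a stationary solution of the frozen fast equation driven by $w$. The \emph{reduced control problem} is to minimise over reduced trajectories the cost $\ov J$, which is \eqref{cost} with the expectation taken over $\ov\Omega\times\Omega^\circ$.

\subsection{Two-scale convergence}
Extend $W$ by zero to negative times, and set
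\[
w^{\ep,t}_s=\frac{W(t+\ep s)-W(t)}{\sqrt\ep}\quad(s\le0),\qquad
W^{\ep,k}(t)=\int_0^t\psi_k(w^{\ep,s})\,dW(s).
\]
Write $\bW^\ep=(W^{\ep,k})_{k\ge0}$. Note that $W^{\ep,0}=W$ and $\theta_sw^{\ep,t}=w^{\ep,t+\ep s}$. Path spaces carry the product topology of locally uniform convergence.

\begin{lemma}\label{lem:law}
Under $T^{-1}dt\times d\PP$, the triple $(t,\bW^\ep,w^{\ep,t})$ converges in law to $(t,\bW,w)$, whose three components are independent.
\end{lemma}

\begin{proof}
Let $\psi$ be square-integrable with memory $N$. For $t\ge N\ep$ the variables $\psi(w^{\ep,t})$ have the law of $\psi$, and they are independent at times more than $N\ep$ apart. Hence, for $0<t_1<t_2$,
\begin{equation}\label{lln}
\E\Big|\int_{t_1}^{t_2}\big(\psi(w^{\ep,t})-\E^\circ\psi\big)dt\Big|^2=O(\ep).
\end{equation}
Taking $\psi=\psi_k\psi_l$ shows that the brackets of $\bW^\ep$ converge in probability to those of $\bW$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $\bW^\ep$ converges in law to $\bW$. The triples are tight because their marginals converge. Finally, \eqref{lln} identifies the limit on products $1_{(t_1,t_2]}(t)\varphi(\bW)\psi(w)$ with $\varphi,\psi$ bounded and continuous and $\psi$ of finite memory.
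\end{proof}

Write $\Gamma^\ep=(t,\bW^\ep,w^{\ep,t})$. For square-integrable $K$-valued functions $f^\ep$ of $(t,\omega)$ and $f$ of $(t,\bW,w)$, we write $f^\ep\ts f$ if
\[
\|f^\ep-\chi(\Gamma^\ep)\|\to\|f-\chi\|\quad\text{for every bounded continuous $K$-valued }\chi .
\]
For random variables we use the same definition with $\Gamma^\ep=\bW^\ep$. By Lemma \ref{lem:law}, $\chi(\Gamma^\ep)\ts\chi$. Such $\chi$ are dense in $L^2$, which gives the following facts.
\begin{enumerate}
\item[(a)] If there are families $g^\ep\ts g$ making $\|f-g\|+\limsup\|f^\ep-g^\ep\|$ arbitrarily small, then $f^\ep\ts f$.
\item[(b)] The convergence is linear, and norms and inner products converge. Two families with the same limit differ by $o(1)$ in norm. Moreover, $f^\ep$ converges in law to $f$ jointly with $\Gamma^\ep$.
\item[(c)] Suppose that $f^\ep_r\ts f_r$ for each $r\in[0,T]$, with uniformly bounded norms and measurable dependence on $r$. Then $\int f^\ep_r\,dr\ts\int f_r\,dr$. If the $f^\ep_r$ are random variables, the processes $r\mapsto f_r^\ep$ converge too.
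\end{enumerate}
For the first part of (c), expand the squared norm in inner products and use dominated convergence. For the second, use dominated convergence with test functions $\chi(t,\bW)$, and then (a).

Call $f\in\ov\A(K)$ \emph{elementary} if
\begin{equation}\label{elementary}
f=1_{(t_1,t_2]}(t)\,\varphi(\bW)\,\psi(w),
\end{equation}
where $t_1>0$, $\varphi$ is a real bounded continuous function of the path up to time $t_1$, and $\psi\in L^2(\Omega^\circ;K)$ has finite memory. For small $\ep$ we have $f(\Gamma^\ep)\in\A(K)$. Approximating $\psi$ and the indicator by continuous functions shows that $f(\Gamma^\ep)\ts f$. Elementary processes span a dense subspace. By a diagonal argument, every $f\in\ov\A(K)$ is therefore the limit of some family in $\A(K)$. The same is true of random variables.

\begin{lemma}\label{lem:nemytskii}
Let $\Phi(t,W,z)$ be measurable, Hilbert-valued and uniformly Lipschitz in $z$, with $\Phi(\cdot,\cdot,0)\in L^2$. If $f^\ep\ts f$, then $\Phi(t,W,f^\ep)\ts\Phi(t,W,f)$. The same holds for random variables.
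\end{lemma}

\begin{proof}
By (a) we may take $f^\ep=\chi(\Gamma^\ep)$, where $\chi$ is bounded and continuous with finite-dimensional range. On this range $\Phi$ is uniformly approximated by finite sums $\sum_i\Phi(t,W,z_i)\rho_i(z)$, where $(\rho_i)$ is a continuous partition of unity. Each $\Phi(\cdot,\cdot,z_i)$ is an $L^2$ limit of bounded continuous functions of $(t,W)$, and the law of $(t,W)$ does not depend on $\ep$. Apply (a) again.
\end{proof}

Uniformly bounded operators $L^\ep$ \emph{converge} to $L$ if $f^\ep\ts f$ implies $L^\ep f^\ep\ts Lf$. By (a) and (b), it suffices to check this for one family converging to each element of a total set. We say that $L^\ep$ \emph{$*$-converges} to $L$ if, in addition, $(L^\ep)^*$ converges to $L^*$. This property is preserved by sums, products and approximation in norm uniformly in $\ep$. By Lemma \ref{lem:nemytskii}, multiplication by any bounded coefficient $*$-converges.

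\begin{lemma}\label{lem:inverse}
Suppose that $L^\ep$ converges to $L$ and that the $L^\ep$ have uniformly bounded inverses. If $L$ is invertible, then $(L^\ep)^{-1}$ converges to $L^{-1}$. If $L^\ep$ $*$-converges, then $L$ is invertible and the inverses $*$-converge.
\end{lemma}

\begin{proof}
Given $g^\ep\ts g$, choose $f^\ep\ts L^{-1}g$. Then $\|L^\ep f^\ep-g^\ep\|\to0$, so $\|f^\ep-(L^\ep)^{-1}g^\ep\|\to0$. This proves the first claim. For the second, the uniform lower bounds for $L^\ep$ and $(L^\ep)^*$ pass to $L$ and $L^*$ by (b), so $L$ is invertible.
\end{proof}

\begin{theorem}\label{thm:calculus}
The following operators $*$-converge: $\int_0^T\cdot\,dW$ to $\int_0^T\cdot\,d\bW$; $\E_t$ to $\E[\,\cdot\,|\ov\F_t]$; $\int_0^T\cdot\,dt$ to $\int_0^T\E^\circ[\,\cdot\,]\,dt$; $\cT^t$ to $\ov\cT^t$; and $\cE^\ep$ to $\ov\cE$.
\end{theorem}

\begin{proof}
\emph{Step 1: integrals.} If $f$ is as in \eqref{elementary} with $\psi=\psi_kz$, where $z\in K^d$ has only a $j$th component, then
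\[
\int_0^Tf(\Gamma^\ep)\,dW=\varphi(\bW^\ep)\big(W_j^{\ep,k}(t_2)-W_j^{\ep,k}(t_1)\big)z_j .
\]
This is a continuous function of $\bW^\ep$ with bounded fourth moments. By truncation it converges to $\int f\,d\bW$. Hence the It\^o integral $\mathcal I$ converges.

By martingale representation, $(z,f)\mapsto z+\int f\,dW$ is unitary from $K\oplus\A(K^d)$ onto $L^2(\Omega;K)$. For the same reason, $(z,f)\mapsto z+\int f\,d\bW$ is unitary from $K\oplus\ov\A(K^d)$ onto $L^2(\ov\Omega;K)$. By Lemma \ref{lem:inverse} the inverses converge, and these are the adjoints. So $\mathcal I$ $*$-converges, and so does $\E_t=\E+\mathcal I1_{[0,t]}\mathcal I^*$.

The time integral converges on elementary processes by \eqref{lln}. Its adjoint $\xi\mapsto(\E_t\xi)_t$ converges by (c). Finally, $\cT^t$ is built from the two integrals and from multiplications by bounded coefficients.

\emph{Step 2: the slow operator.} By Step 1 and (c), $\cT_1$ converges. Its adjoint is $\cT_1^*f=\int_0^T(\cT^t)^*f(t)\,dt$. If $f$ is elementary with constant $\psi$, then (c) applies again.

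Suppose instead that $\E^\circ\psi=0$ and that $\psi$ has memory $N$. For $t>t_1+N\ep$, the value of $f(\Gamma^\ep)$ at time $t$ is orthogonal to $L^2(\F_{t-N\ep})$. On the other hand,
\[
\|\cT^tZ-\E_{t-N\ep}\cT^tZ\|^2\le C\int_{t-N\ep}^t\E|Z|^2ds .
\]
It follows that $|\la\cT_1Z,f(\Gamma^\ep)\ra|\le C\sqrt\ep\,\|Z\|$ for all $Z$, so $\|\cT_1^*f(\Gamma^\ep)\|\to0$. Also $\ov\cT_1^*f=0$, because $\ov\cT_1Z$ does not depend on $w$.

\emph{Step 3: the fast operator.} We must treat
\[
K^\ep f(t)=\frac1\ep\int_0^tk\Big(\frac{t-s}\ep\Big)f(s)\,ds,\qquad
M^\ep f(t)=\frac1{\sqrt\ep}\int_0^tk\Big(\frac{t-s}\ep\Big)f(s)\,dW(s),
\]
with $k(r)=e^{r\cA_2}$. The proposed limits act on the variable $w$ alone:
\[
K^\circ\psi=\int_{-\infty}^0k(-s)\,\psi\circ\theta_s\,ds,\qquad
M^\circ\psi=\int_{-\infty}^0k(-s)\,\psi\circ\theta_s\,dw_s .
\]
The norms of these operators are bounded by the $L^1$ and $L^2$ norms of $k$, respectively. We may therefore truncate $k$ to an interval $[0,N]$.

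Given $\psi$ of finite memory, define $m_r$ and $n_r$ by
\[
m_r\circ\theta_{-r}=\E^\circ[\psi|\F^\circ_{-r}],\qquad
\psi=\E^\circ\psi+\int_{-\infty}^0n_{-s}\circ\theta_s\,dw_s .
\]
Then $(K^\circ)^*\psi=\int_0^Nk(r)^*m_r\,dr$ and $(M^\circ)^*\psi=\int_0^Nk(r)^*n_r\,dr$. All four limit operators preserve finiteness of memory. For times after $t_1$ and small $\ep$, Brownian scaling gives
\[
\E_s\psi(w^{\ep,s+\ep r})=m_r(w^{\ep,s}),\qquad
\psi(w^{\ep,t})=\E^\circ\psi+\frac1{\sqrt\ep}\int_0^tn_{(t-s)/\ep}(w^{\ep,s})\,dW(s).
\]
The adjoints before the limit are
\[
(K^\ep)^*g(s)=\frac1\ep\int_s^Tk\Big(\frac{t-s}\ep\Big)^*\E_sg(t)\,dt,\qquad
(M^\ep)^*g(s)=\frac1{\sqrt\ep}\int_s^Tk\Big(\frac{t-s}\ep\Big)^*\big(\mathcal I^*g(t)\big)(s)\,dt .
\]
Let $f$ be as in \eqref{elementary}, let $L^\ep$ be any of the four operators, and let $L^\circ$ be its proposed limit. Since $\varphi(\bW^\ep)$ is $\F_{t_1}$-measurable, the formulas above show that
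\[
L^\ep[f(\Gamma^\ep)]=(L^\circ f)(\Gamma^\ep)
\]
at all times farther than $N\ep$ from $t_1$ and $t_2$. The output of $L^\ep$ at a given time involves only the input within distance $N\ep$. Both sides therefore have norm $O(\sqrt\ep)$ on the remaining times. Hence $\cT_2^\ep$ $*$-converges to $\ov\cT_2$.
\end{proof}

Under Assumption \ref{ass}(2), restrict $\cE^\ep$ to $\A_t$ and put
\begin{equation}\label{projection}
(\cE^\ep)^\dagger=(\cE^\ep)^*\big(\cE^\ep(\cE^\ep)^*\big)^{-1},\qquad
\Pi^\ep=I-(\cE^\ep)^\dagger\cE^\ep .
\end{equation}
The inverse is uniformly bounded by Lemma \ref{lem:onto}. By Lemma \ref{lem:inverse} and Theorem \ref{thm:calculus}, $(\cE^\ep)^\dagger$ $*$-converges to a right inverse of $\ov\cE$, and $\Pi^\ep$ $*$-converges to the orthogonal projection onto $\ker\ov\cE$. In particular, reduced trajectories exist from every initial state.

\section{Convergence of the Riccati operators}\label{sec:conv}

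Assumption \ref{ass} is in force in this section. Put $W'=(W^k)_{k\ge1}$. The space $\ov\A_t$ is the tensor product of $L^2(\sigma(W'(s):s\le t))$ with the space of processes that involve $W'$ only through its increments after $t$. The operators of the reduced problem started at $t$ act on the second factor alone. They also commute with indicators of sets in $\F_t$. The minimal reduced cost from $\xi$ is therefore $\E\la\ov P_{11}(t)\xi,\xi\ra$ for an operator $\ov P_{11}(t)$ that is measurable with respect to the original $\sigma$-field $\F_t$. We take this as the definition of $\ov P_{11}$.

\begin{lemma}\label{lem:slow}
The operators $\wt P^\ep(t)$ are bounded uniformly in $t$ and small $\ep$. For every $t$ and every $x\in H_1$,
\[
\wt P^\ep(t)(x,0)\to(\ov P_{11}(t)x,0)\quad\text{in }L^2(\Omega;H).
\]
The maps $t\mapsto\wt P^\ep(t)z$ and $t\mapsto\ov P_{11}(t)x$ are continuous in $L^2(\Omega)$.
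\end{lemma}

\begin{proof}
Restrict all operators to $\A_t$. For data $\varrho=(r,r_T)\in\A_t(H)\times L^2(\Omega;H_1)$, minimise
\[
\la QZ,Z\ra+\la G(r_T+\cT^TZ),r_T+\cT^TZ\ra\quad\text{subject to }\cE^\ep Z=r .
\]
With $\mathcal N=Q+(\cT^T)^*G\cT^T\ge\delta I$, the minimiser is
\begin{equation}\label{minimiser}
Z=(\cE^\ep)^\dagger r-\big(\Pi^\ep\mathcal N\Pi^\ep+I-\Pi^\ep\big)^{-1}\Pi^\ep\big(\mathcal N(\cE^\ep)^\dagger r+(\cT^T)^*Gr_T\big).
\end{equation}
By Lemma \ref{lem:inverse}, the minimum equals $\la\mathcal V^\ep\varrho,\varrho\ra$, where $\mathcal V^\ep$ is self-adjoint, bounded uniformly in $t$, and $*$-converges to the corresponding operator of the reduced problem.

Now $\wt P^\ep(t)=(R_1,R_2^\ep)^*\mathcal V^\ep(R_1,R_2^\ep)$, where
\[
R_1\xi_1=\big((e^{(\cdot-t)\cA_1}\xi_1,0),\,e^{(T-t)\cA_1}\xi_1\big),\qquad
R_2^\ep\xi_2=\big((0,\ep^{-1/2}e^{(\cdot-t)\cA_2/\ep}\xi_2),\,0\big).
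\]
Both are uniformly bounded, which proves the first claim. The operator $R_1$ $*$-converges by (c) and Theorem \ref{thm:calculus}. The operator $(R_2^\ep)^*$ converges to zero, since it is $O(\sqrt\ep)$ on elementary processes. Hence $\wt P^\ep(t)(x,0)\ts(\ov P_{11}(t)x,0)$. The limit is a function of $W$ alone. By Lemma \ref{lem:nemytskii} it is also the limit of the constant family equal to it, so (b) gives convergence in norm.

For continuity in $t$, write the restrictions as multiplication by $1_{(t,T]}$, precede $R_1$ and $R_2^\ep$ by $\E_t$, and complete the inverted operators by the identity on $[0,t]$. Every factor, and its adjoint, is then strongly continuous in $t$. The same applies to the reduced problem.
\end{proof}

We fix predictable versions of $\wt P^\ep$ and $\ov P_{11}$, and define
\[
\ov P_{22}(t)=h(t,\ov P_{11}(t)),\qquad\ov P=\operatorname{diag}(\ov P_{11},\ov P_{22}).
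\]

\begin{lemma}\label{lem:fast}
Up to a null set, $\ov P_{22}$ is a bounded coefficient. For every $z\in H$, $\wt P^\ep z\to\ov Pz$ in $\A(H)$.
\end{lemma}

\begin{proof}
Take any sequence $\ep\to0$. By Lemma \ref{lem:slow} and bounded convergence, there is a subsequence along which, for almost every $t$, all integers $N$ and all $x$,
\begin{equation}\label{later}
\wt P^\ep(t+N\ep)(x,0)\to(\ov P_{11}(t)x,0)\quad\text{in }L^2(\Omega).
\end{equation}
By Lebesgue's differentiation theorem, almost every $t$ also satisfies
\begin{equation}\label{lebesgue}
\int_0^N\E|(\Theta(t+\ep s)-\Theta(t))z|^2ds\to0
\end{equation}
for all $N$ and $z$, where $\Theta$ is any of $a_i,c_i,Q$ or their adjoints. Fix such a $t<T$. It suffices to prove that $\wt P^\ep(t)\to\ov P(t)$ strongly on $L^2(\F_t;H)$ along the subsequence.

Realise the increments after $t$ as $W(t+\ep s)-W(t)=\sqrt\ep\,\beta_s$, with one Brownian motion $\beta$ independent of $\F_t$. In the variables $\eta=\sqrt\ep\,Y$, $v=\sqrt\ep\,u$ and $\zeta=(\sqrt\ep\,X,\eta,v)$, the system reads
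\[
dX=(\ep\cA_1X+\sqrt\ep\,a_1\zeta)\,ds+c_1\zeta\,d\beta,\qquad
d\eta=(\cA_2\eta+a_2\zeta)\,ds+c_2\zeta\,d\beta,
\]
with $(X_0,\eta_0)=\xi$ and coefficients evaluated at $t+\ep s$.

Consider the mild form of this system on $[0,N]$. By \eqref{lebesgue} and the strong continuity of $e^{s\cA_1}$ and its adjoint, the operators in it converge strongly together with their adjoints. The solution operators are uniformly bounded by Gronwall's inequality. As in Lemma \ref{lem:inverse}, the map $(\xi,v)\mapsto(\zeta,X_N,\eta_N)$ and its adjoint converge strongly. The limit map is given by \eqref{frozen} and $dX=c_1(t)\zeta\,d\beta$. In particular, weakly convergent inputs give weakly convergent outputs. For the limit system,
\begin{equation}\label{isometry}
\E\la\ov P_{11}(t)X_N,X_N\ra=\E\la\ov P_{11}(t)\xi_1,\xi_1\ra+\E\int_0^N\la\ov P_{11}(t)c_1(t)\zeta,c_1(t)\zeta\ra\,ds .
\end{equation}
Splitting trajectories at time $t+N\ep$ gives
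\begin{equation}\label{dpp}
\E\la\wt P^\ep(t)\xi,\xi\ra=\min_v\E\Big[\int_0^N\la Q\zeta,\zeta\ra\,ds+\la\wt P^\ep(t+N\ep)(X_N,\eta_N),(X_N,\eta_N)\ra\Big].
\end{equation}

\emph{Lower bound.} Let $\xi^\ep\to\xi$ weakly. The optimal controls $v^\ep$ are bounded in $L^2$. Pass to a subsequence that realises the lower limit of the costs and along which $v^\ep\to v$ weakly. Let $(\zeta,X,\eta)$ be the limit solution. For $A\ge0$ we have $\la Az',z'\ra\ge2\la Az,z'\ra-\la Az,z\ra$. Apply this in \eqref{dpp}, with $z=\zeta$ in the first term and $z=(X_N,0)$ in the second. Use \eqref{later}--\eqref{isometry} and let $N\to\infty$. We obtain
\begin{equation}\label{liminf}
\liminf\E\la\wt P^\ep(t)\xi^\ep,\xi^\ep\ra\ge\E\la\ov P(t)\xi,\xi\ra .
\end{equation}
In particular, $\ov P_{22}(t)$ inherits the uniform bound of $\wt P^\ep$.

\emph{Upper bound.} Insert in \eqref{dpp} the optimal control of the frozen problem from $\xi_2$. By \eqref{later}--\eqref{isometry},
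\[
\limsup\E\la\wt P^\ep(t)\xi,\xi\ra\le\E\la\ov P(t)\xi,\xi\ra+C\E|\eta_N|^2 .
\]
Moreover $\E|\eta_N|^2\le C\int_{N-1}^N\E|\zeta|^2ds\to0$. Hence $\wt P^\ep(t)\to\ov P(t)$ weakly.

\emph{Strong convergence.} We finish as for Mosco convergence of forms \cite{Mo}. The vectors $q^\ep=(\wt P^\ep(t)-\ov P(t))\xi$ tend weakly to zero. Take $\xi^\ep=\xi-\tau q^\ep$, where $\tau>0$ and $\tau\wt P^\ep\le I$. Then
\[
\E\la\wt P^\ep(t)\xi^\ep,\xi^\ep\ra\le\E\la\ov P(t)\xi,\xi\ra-\tau\|q^\ep\|^2+o(1),
\]
and \eqref{liminf} forces $\|q^\ep\|\to0$.
\end{proof}

\section{Well-posedness of the reduced system and the Tikhonov theorem}\label{sec:tikhonov}

We now eliminate the auxiliary noises $W'$ and $w$ from the description of the limit.

\begin{theorem}\label{thm:wellposed}
Suppose that Assumption \ref{ass} holds. Then the pair $(\ov P_{11},\ov P_{22})$ of Section \ref{sec:conv} is the unique solution of the reduced system \eqref{reduced}.
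\end{theorem}

\begin{proof}
The second equation holds by definition. We prove the first at time $0$. At a later time the proof is the same, with $W'$ replaced by its increments after that time.

Let $\E'$ denote integration over $W'$. Decompose $Z=Z_0+Z_1+Z_2$, where
\[
Z_0=\E^\circ\E'Z,\qquad Z_1=\E'Z-Z_0,\qquad Z_2=Z-\E'Z .
\]
These orthogonal projections commute with all coefficients and weights. The cost is therefore the sum of the costs of the three parts. Projecting the state equation shows that $Z$ is a reduced trajectory exactly when $Z_0$ is admissible for the slow problem and
\begin{gather}
X_1=0,\qquad Y_1=\ov\cT_2Z_1+\int_{-\infty}^0e^{-s\cA_2}\gamma\,dw_s,\qquad\gamma=c_2Z_0,\label{Z1}\\
\ov\cE Z_2=\Big(\sum_{k\ge1}\int_0^\cdot e^{(\cdot-s)\cA_1}\sigma^k(s)\,dW^k(s),\ 0\Big),\qquad\sigma^k=\E^\circ[\psi_kc_1Z_1].\label{Z2}
\end{gather}
We minimise over $Z_2$, then over $Z_1$, then over $Z_0$.

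\emph{Step 1: minimisation over $Z_2$.} Expand a process $f$ with $\E'f=0$ in iterated integrals with respect to $W'$, with kernels depending on $(t,W,w)$. In each term, fix the earliest integration variable at time $s$ and component $W^k_j$, and perform the other integrations. Call the sum $f^{s,k,j}$. It belongs to $\ov\A_s$ and involves $W'$ only through its increments after $s$. By the chaos isometry, $f\mapsto(f^{s,k,j})$ is unitary onto the square-integrable families of such processes, with
\[
\|f\|^2=\sum_{k\ge1}\sum_j\int_0^T\|f^{s,k,j}\|^2ds .
\]
The same construction applies to the terminal state.

This map commutes with every operator in the reduced problem. Indeed, integration against $W'$ only appends a latest variable, and all other operators act on the kernels. The right side of \eqref{Z2} is sent to $1_{(s,T]}(e^{(\cdot-s)\cA_1}\sigma^k_j(s),0)$. So \eqref{Z2} says that $Z_2^{s,k,j}$ is a reduced trajectory from $\sigma^k_j(s)$ at time $s$, for almost every $s$.

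The optimal such trajectories are given by the reduced form of \eqref{minimiser}. They are measurable in $s$ and have norm at most $C\|\sigma^k_j(s)\|$, so they assemble into an admissible $Z_2$. By Parseval's identity, the minimal cost of $Z_2$ is
\[
\sum_{k\ge1}\E\int_0^T\la\ov P_{11}\sigma^k,\sigma^k\ra\,ds=\E\int_0^T\E^\circ\la\ov P_{11}c_1Z_1,c_1Z_1\ra\,ds .
\]

\emph{Step 2: minimisation over $Z_1$.} Fix $(t,\omega)$. We must minimise
\[
\E^\circ\big[\la QZ_1,Z_1\ra+\la\ov P_{11}c_1Z_1,c_1Z_1\ra\big]
\]
subject to \eqref{Z1}. Expand a centred $\psi\in L^2(\Omega^\circ;K)$ in iterated integrals of $w$. Fix the earliest variable at time $-r$ and component $j$. Perform the other integrations with $dw_s$ replaced by $d\beta_{s+r}$, and call the sum $\widehat\psi_j(r)$. The map $\psi\mapsto(\widehat\psi_j)_{j\le d}$ is unitary onto the square-integrable $d$-tuples of $\beta$-predictable processes on $(0,\infty)$.

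The transform of $\psi\circ\theta_s$ at $r$ is $1_{\{r+s>0\}}\widehat\psi_j(r+s)$. Consequently
\[
\widehat{(K^\circ\psi)}_j(r)=\int_0^re^{(r-s)\cA_2}\widehat\psi_j(s)\,ds,\qquad
\widehat{(M^\circ\psi)}_j(r)=\int_0^re^{(r-s)\cA_2}\widehat\psi_j(s)\,d\beta_s,
\]
while the last term of the equation for $Y_1$ is sent to $e^{r\cA_2}\gamma_j$. Thus \eqref{Z1} says that the $j$th transform of $Z_1$ solves \eqref{frozen} from $\gamma_j$. The minimum is $\sum_j\la\ov P_{22}\gamma_j,\gamma_j\ra=\la\ov P_{22}c_2Z_0,c_2Z_0\ra$. The minimiser is predictable in $(t,\omega)$ and has norm at most $C|\gamma|$.

What remains is the minimisation over $Z_0$, which is the slow problem with $\pi=\ov P_{22}$. Hence $\ov P_{11}=\mathcal S(\ov P_{22})$.

\emph{Step 3: uniqueness.} We use a concavity argument of Krasnosel'skii type \cite{Kr}. Let $(p,\pi)$ and $(p',\pi')$ be solutions. Choose $\alpha>0$ with $\alpha c_1^*c_1\le Q$, and $b$ with $p'\le bI$. Suppose that $\lambda p'\le p$ for some $\lambda\in[0,1)$. Define $\lambda'\in(\lambda,1]$ by $(\lambda'-\lambda)b=(1-\lambda')\alpha$. Then
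\[
\lambda'(Q+c_1^*p'c_1)\le Q+c_1^*pc_1 .
\]
Comparing the frozen problems gives $\lambda'\pi'\le\pi$. Comparing the slow problems then gives $\lambda'p'\le p$. Starting from $\lambda=0$ and iterating, we have $\lambda\to1$, so $p'\le p$. By symmetry $p=p'$, and hence $\pi=\pi'$.
\end{proof}

\begin{theorem}[Tikhonov theorem]\label{thm:tikhonov}
Suppose that Assumption \ref{ass}(1) holds. The following are equivalent.
\begin{enumerate}
\item The operators $\wt P^\ep(t,\omega)$ are essentially bounded, uniformly in $t$ and in small $\ep$.
\item The fast subsystem is uniformly stabilisable.
\end{enumerate}
In that case the reduced system \eqref{reduced} has a unique solution, and for all $(x,y)\in H$,
\[
\lim_{\ep\to0}\E\int_0^T\big|\wt P^\ep(t)(x,y)-(\ov P_{11}(t)x,\ov P_{22}(t)y)\big|^2dt=0 .
\]
Moreover, $P^\ep_{11}(t)x\to\ov P_{11}(t)x$ in $L^2(\Omega)$ for every $t$. The minimal cost from $(x,y)$ at time $0$ converges to $\la\ov P_{11}(0)x,x\ra$, which is the value of the reduced control problem.
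\end{theorem}

\begin{proof}
Lemmas \ref{lem:necessary} and \ref{lem:slow} give the equivalence. The rest follows from Lemmas \ref{lem:slow} and \ref{lem:fast} and Theorem \ref{thm:wellposed}, since the minimal cost equals $\la\wt P^\ep(0)(x,\sqrt\ep y),(x,\sqrt\ep y)\ra$.
\end{proof}

\begin{remark}
Even for constant matrices, the error in the value can be of order $\sqrt\ep$. The order $\ep$ stated in the November 2020 version of \cite{GTYZ} therefore needs further hypotheses. Take
\[
dX=X\,dW,\qquad dY=\ep^{-1}(X-Y)\,dt+\ep^{-1/2}X\,dW,
\]
with $X(0)=Y(0)=1$, $Q=I$ and $G=0$. Then $\E X^2=e^t$, and $m=\E XY$ and $n=\E Y^2$ satisfy
\[
\ep m'=(1+\sqrt\ep)e^t-m,\qquad\ep n'=2(m-n)+e^t .
\]
Integrating these equations shows that the value is $(\frac52+\sqrt\ep)(e^T-1)+O(\ep)$.
\end{remark}

\section{Optimal controls and the size of the reduced problem}\label{sec:controls}

For the convergence of optimal trajectories we allow more general costs,
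\[
J(Z)=\E\Big[\int_0^T\ell(t,Z)\,dt+g(X(T))\Big].
\]
Here $\ell$ is predictable and $g$ is $\F_T$-measurable. Both are differentiable in their last argument, with gradients that are Lipschitz uniformly in $(t,\omega)$. Their values at zero are integrable, and their gradients at zero are square-integrable. The reduced cost $\ov J$ is again obtained by taking the expectation over $\ov\Omega\times\Omega^\circ$.

\begin{theorem}\label{thm:controls}
Suppose that Assumption \ref{ass}(2) holds, and fix $(x,y)\in H$. Suppose that, for some $\delta>0$ and all small $\ep$, the function $J(Z)-\delta\|Z\|^2$ is convex on the trajectories from $(x,y)$ at time $0$. Then the original and reduced problems have unique optimal trajectories $\widehat Z^\ep$ and $\widehat Z$, and
\[
J(\widehat Z^\ep)\to\ov J(\widehat Z),\qquad\widehat Z^\ep\ts\widehat Z,\qquad\widehat X^\ep(t)\ts\widehat X(t)\ \text{ for every }t .
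\]
In particular, the finite-dimensional distributions of $\widehat X^\ep$ converge, jointly with $W$. Trajectories $Z^\ep$ from $(x,y)$ satisfy $J(Z^\ep)-J(\widehat Z^\ep)\to0$ if and only if $Z^\ep\ts\widehat Z$.
\end{theorem}

\begin{proof}
Extend $J$ to $\A(H\times U)$ by setting $X(T)=e^{T\cA_1}x+\cT^TZ$. Its gradient is
\[
\nabla J(Z)=\nabla\ell(Z)+(\cT^T)^*\nabla g(X(T)),
\]
which is Lipschitz. By Lemma \ref{lem:nemytskii} and Theorem \ref{thm:calculus}, $Z^\ep\ts Z$ implies $\nabla J(Z^\ep)\ts\nabla\ov J(Z)$. It also implies $J(Z^\ep)\to\ov J(Z)$, because $J(Z)=J(0)+\int_0^1\la\nabla J(\lambda Z),Z\ra\,d\lambda$.

The right side of the state equation converges to $(e^{\cdot\cA_1}x,0)$. Applying $(\cE^\ep)^\dagger$ to it gives trajectories $Z^\ep_{(0)}$ that converge to a reduced trajectory $Z_{(0)}$. Since $\Pi^\ep$ converges, every reduced trajectory is a limit of trajectories. The convexity hypothesis therefore passes to $\ov J$, and both problems have unique minimisers.

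By strong convexity and the Lipschitz bound, for a small fixed $\tau>0$ the map $Z\mapsto Z-\tau\Pi^\ep\nabla J(Z)$ is a contraction on the set of trajectories, with a ratio independent of $\ep$. Its fixed point is $\widehat Z^\ep$. The same holds for the reduced problem. Each iterate started from $Z^\ep_{(0)}$ converges to the corresponding iterate started from $Z_{(0)}$. By (a), $\widehat Z^\ep\ts\widehat Z$. Convergence of the values and of $\widehat X^\ep(t)$ follows. For the last claim, use in addition that $\delta\|Z^\ep-\widehat Z^\ep\|^2\le J(Z^\ep)-J(\widehat Z^\ep)$.
\end{proof}

\begin{remark}
Suppose that Assumption \ref{ass}(2) holds with $u=0$. Lemma \ref{lem:onto}, applied with $U=\{0\}$, shows that the state is Lipschitz in the control, uniformly in $\ep$. Approximately optimal controls can then be read off from the reduced problem. Approximate its optimal control by a finite sum $f$ of elementary processes, and use $u(t)=f(t,\bW^\ep,w^{\ep,t})$. The upper limit of the excess cost as $\ep\to0$ tends to zero with the approximation error.
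\end{remark}

The last result shows that the infinitely many controls and noises of the reduced problem are not an artefact of the method.

\begin{theorem}\label{thm:example}
Consider the scalar system with one Brownian motion
\[
dX=Y\,dW,\qquad dY=\ep^{-1}(u-Y)\,dt+\ep^{-1/2}X\,dW,\qquad X(0)=1,
\]
with $Q=I$ and a constant terminal weight $G\ge0$. Its value converges to
\begin{equation}\label{explicit}
G+T\sqrt{2+G}+T^2/4 .
\end{equation}
Now consider any problem $d\xi=(A\xi+Bv)\,dt+(C\xi+Dv)\,d\beta$ with a fixed initial state in $\R^n$, controls in a Hilbert space $U'$, $d'\le\infty$ Brownian motions and constant bounded coefficients. Let its running cost be a constant bounded quadratic form that is at least $\delta|v|^2$ for some $\delta>0$. Let its terminal weight be $G_0+GG_1$, where $G_0,G_1\ge0$. If its value equals \eqref{explicit} for all $G\ge0$ and all small $T$, then $\dim U'=\infty$ and $d'=\infty$.
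\end{theorem}

\begin{proof}
Assumption \ref{ass} holds by Lemma \ref{lem:criteria}. The frozen problem has dynamics $d\eta=(v-\eta)\,ds$ and running cost $(1+p)\eta^2+v^2$. Hence $h(p)=\sqrt{2+p}-1$. In the slow problem $Y=u$ and $dX=u\,dW$, and the running cost is $(1+\pi)X^2+2u^2$. For deterministic $\pi$ the control $u=0$ is optimal. The reduced system is thus solved by
\[
-p'=\sqrt{2+p},\qquad p(T)=G,\qquad\pi=h(p).
\]
Theorem \ref{thm:tikhonov} now gives \eqref{explicit}.

For the second problem, the Riccati equation shows that the derivative of the value at $T=0$ has the form
\[
\alpha(G)-\big\la(R+G\,D^*G_1D)^{-1}b(G),\,b(G)\big\ra,
\]
where $\alpha$ and $b$ are affine in $G$ and $R\ge\delta I$ does not depend on $G$. If $\dim U'$ or $d'$ is finite, then $D^*G_1D$ has finite rank. Diagonalising $R^{-1/2}D^*G_1DR^{-1/2}$ shows that the derivative is a rational function of $G$. It therefore cannot equal $\sqrt{2+G}$.
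\end{proof}

\begin{remark}
In this example put $\lambda=\sqrt{2+p}=1+\pi$, and consider the reduced trajectory
\[
Y(t)=X(t)\int_{-\infty}^0e^{\lambda(t)s}\,dw_s,\qquad u=-\pi Y .
\]
Since $\E^\circ Y=0$, it satisfies $dX=(2\lambda)^{-1/2}X\,d\beta$ for a Brownian motion $\beta$ independent of $W$. The identity $1+(1+\pi^2+p)/(2\lambda)=\lambda$ shows that its cost is $p(0)$, so it is optimal. By Theorem \ref{thm:controls}, the optimal slow state converges in finite-dimensional distributions to a process that is independent of the only noise in the original system.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Al} G. Allaire, Homogenization and two-scale convergence, \emph{SIAM J. Math. Anal.} 23 (1992).

\bibitem{AB} O. Alvarez and M. Bardi, Viscosity solutions methods for singular perturbations in deterministic and stochastic control, \emph{SIAM J. Control Optim.} 40 (2001/02).

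\bibitem{BGT} E. Bandini, G. Guatteri and G. Tessitore, Singular limit of BSDEs and optimal control of two scale systems with jumps in infinite dimensional spaces, arXiv:2401.07952.

\bibitem{BK} M. Bardi and H. Kouhkouh, Singular perturbations in stochastic optimal control with unbounded data, arXiv:2208.00655.

\bibitem{Bi} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976).

\bibitem{BG} V. Borkar and V. Gaitsgory, Averaging of singularly perturbed controlled stochastic differential equations, \emph{Appl. Math. Optim.} 56 (2007).

\bibitem{BMW} A. Bourgeat, A. Mikeli\'c and S. Wright, Stochastic two-scale convergence in the mean and applications, \emph{J. Reine Angew. Math.} 456 (1994).

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

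\bibitem{DMS} V. Dragan, H. Mukaidani and P. Shi, The linear quadratic regulator problem for a class of controlled systems modeled by singularly perturbed It\^o differential equations, \emph{SIAM J. Control Optim.} 50 (2012).

\bibitem{EM} N. El Karoui and S. M\'el\'eard, Martingale measures and stochastic calculus, \emph{Probab. Theory Related Fields} 84 (1990).

\bibitem{EK} S. Ethier and T. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{GTYZ} B. Goldys, G. Tessitore, J. Yang and Z. Zhou, Multiscale linear-quadratic stochastic optimal control with multiplicative noise, arXiv:2011.09238.

\bibitem{GT0} G. Guatteri and G. Tessitore, On the backward stochastic Riccati equation in infinite dimensions, \emph{SIAM J. Control Optim.} 44 (2005).

\bibitem{GT1} G. Guatteri and G. Tessitore, Singular limit of BSDEs and optimal control of two scale stochastic systems in infinite dimensional spaces, arXiv:1803.05908.

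\bibitem{GT2} G. Guatteri and G. Tessitore, Singular limit of two scale stochastic optimal control problems in infinite dimensions by vanishing noise regularization, arXiv:2103.16152.

\bibitem{HRS} R. Hagen, S. Roch and B. Silbermann, \emph{$C^*$-Algebras and Numerical Analysis}, Marcel Dekker, 2001.

\bibitem{JMP} J. Jacod, S. M\'el\'eard and P. Protter, Explicit form and robustness of martingale representations, \emph{Ann. Probab.} 28 (2000).

\bibitem{KNH} O. Kebiri, L. Neureither and C. Hartmann, Singularly perturbed forward-backward stochastic differential equations: application to the optimal control of bilinear systems, arXiv:1802.04978.

\bibitem{KKO} P. Kokotovi\'c, H. Khalil and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}, SIAM, 1999.

\bibitem{Ko} B. Kotlov, Strong relaxed dynamics in stochastic control, arXiv:2611.10590.

\bibitem{Kr} M. A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}, Noordhoff, 1964.

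\bibitem{KS} K. Kuwae and T. Shioya, Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry, \emph{Comm. Anal. Geom.} 11 (2003).

\bibitem{Mo} U. Mosco, Composite media and asymptotic Dirichlet forms, \emph{J. Funct. Anal.} 123 (1994).

\bibitem{Ng} G. Nguetseng, A general convergence result for a functional related to the theory of homogenization, \emph{SIAM J. Math. Anal.} 20 (1989).

\bibitem{SWY} Y. Sheng, F. Wu and G. Yin, On fast-slow mean-field forward-backward stochastic systems, arXiv:2609.28902.

\bibitem{Sw} A. \'Swi\k{e}ch, Singular perturbations and optimal control of stochastic systems in infinite dimension: HJB equations and viscosity solutions, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021).

\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003).

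\end{thebibliography}

\end{document}
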